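# The finest histogram without empty bins, and Kullback-Leibler cross-validation

Claude

*Autonomous unpublished manuscript*

**Summary.** The Kullback-Leibler loss of a histogram with $m$ equal bins is finite only if no bin is empty, and Kullback-Leibler cross-validation (*KLCV*) needs two observations in every bin. Neither requirement is monotone in $m$. For fixed $r$ we find the limit distribution of $M_r$, the largest $m$ for which every bin holds at least $r$ of $n$ observations. If the density is positive on $[0,1]$ and Hölder continuous with exponent greater than $\frac12$, then $M_r$ fluctuates on the scale $n/(\log n)^3$, and the limit is always a Gumbel variable plus an independent $N(-1,2)$ variable. Exponent $\frac12$ is not enough. For such densities in two or more dimensions the normal term is absent. We also treat densities on a cube of dimension at least two which equal a smooth positive function times a power $\beta>2$ of the distance to one face. There, with probability tending to one, loss is minimized exactly at $M_1$ and *KLCV* selects exactly $M_2$. This gives the limit law of the cross-validatory choice, and shows that *KLCV* is asymptotically optimal for these densities, although it is not for their univariate counterparts.

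## 1. Introduction

In his study of Akaike's criterion and *KLCV* for histograms, Hall [5] found that the number of bins is sometimes decided by occupancy, and not by a trade-off between bias and variance. This led him to the random variable $M_1$ (his $M_0$), the largest $m$ such that none of $m$ equal bins is empty, and to its analogue $M_2$ for two observations per bin. He obtained their limit distributions for densities that vanish like a power at an end of the unit interval. In that case only a few bins are in danger, and the limits are functionals of a Poisson process near the endpoint.

In this paper we ask what happens when the number of endangered bins grows with $n$. That is so for every positive continuous density, including the uniform, where Hall's limit degenerates to zero. It is also so in his own model as soon as a second coordinate is observed. The problem differs from the coupon collector's because the partitions are not nested. A long gap between observations may contain a whole bin for one value of $m$ and be cut in two for the next. Thus $M_1$ is the last of a great many dependent attempts to cut all the long gaps at once.

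Broadly, we show that the limit of $M_r$ does not depend on $r$ or on the shape of the density. It depends only on whether the endangered bins are arranged along a line. In more detail, the conclusions are these.

*(i) Univariate densities*

Let $f$ be positive on $[0,1]$ and Hölder continuous with exponent greater than $\frac12$. After centring, and scaling by $n(\log n)^{-3}\min f$, the variable $M_r$ converges in distribution to

$$\xi\equiv G+2^{1/2}Z-1, \tag{1.1}$$

where $G$ is standard Gumbel, $Z$ is standard normal, and the two are independent. The limits for different $r$ are independent. For the uniform density,

$$\frac n{M_1}=\log n-2\log\log n+\frac{5\log\log n-\xi_n}{\log n},\qquad \xi_n\to\xi\ \text{ in distribution}. \tag{1.2}$$

The normal term is determined by the lengths of the long spacings, and when it is removed a pure Gumbel law remains. The result fails for $f(x)=\frac13+x^{1/2}$.

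*(ii) Multivariate densities*

Divide $[0,1]^d$, where $d\ge2$, into $m^d$ cubes. For positive densities with the same Hölder property the limit is $G$. If such a density is multiplied by the $\beta$'th power of the distance to one face, the limit is $\xi$ when $d=2$ and $G$ when $d\ge3$.

If in addition $\beta>2$ and the positive factor has two continuous derivatives, these are also the limit laws of the loss-minimizing $m$ and of the $m$ chosen by *KLCV*. The relative excess loss of *KLCV* is then asymptotic to $2\log\log n/\{(d-1)\log n\}$. By contrast, when $d=1$ and $\beta>2$ the ratio of the two values of $m$ does not converge to one [5].

Two classical problems lie close to ours. Occupancy of a single partition was treated by Erdős and Rényi [3]; see Neal [11] for unequal probabilities. For the uniform density their result shows that a *prescribed* $m$ begins to have empty bins when $n/m=\log n-\log\log n+O(1)$. Maximal spacings have been studied by Lévy [9], Holst [6], Janson [7], Barbe [2] and Antonik et al. [1], among others. Lévy's result shows that *all* $m$ are free of empty bins until $n/m=\log n+O_p(1)$. Formula (1.2) locates a third threshold beyond both of these, with fluctuations smaller by a factor $\log n$. We know of no earlier limit theorem for $M_r$ apart from those in [5].

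The law (1.1) is itself not new. Mittal and Ylvisaker [10] obtained it for maxima of stationary Gaussian sequences whose correlation at lag $j$ is asymptotic to $1/\log j$. Our proof treats the values of $m$ as points to be covered by independent random sets; see Falgas-Ravry et al. [4] for covering problems of that kind. The idea of conditioning on a statistic which accounts for a lognormal factor comes from the small subgraph conditioning method of Robinson and Wormald [12] and Janson [8].

The results in (i) are stated in Sect. 2 and those in (ii) in Sect. 3. All proofs are in Sect. 4.

## 2. Univariate densities: the largest number of bins

### 2.1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $[0,1]$. Assume that

$$f \text{ is positive on } [0,1] \text{ and Hölder continuous with exponent } \gamma\in(\tfrac12,1]. \tag{2.1}$$

Nothing is assumed about the set on which $f$ attains its minimum. Let $N_i$ be the number of observations in the bin $\mathscr B_i\equiv[(i-1)/m,i/m]$. For a fixed integer $r\ge1$ put

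$$\mathscr A_r\equiv\{m\ge 1:\ \min_iN_i\ge r\},$$

and list the elements of $\mathscr A_r$ as $M_r\equiv M_{r1}>M_{r2}>\cdots$. (If the list has fewer than $j$ terms, put $M_{rj}=0$.) A bin with fewer than $r$ points is called *deficient*.

Let $F_r(y)\equiv e^{-y}\sum_{j<r}y^j/j!$ and

$$\mu_r(t)\equiv t\int_0^1F_r\{nf(x)/t\}\,dx,\qquad t>0.$$

Then $\mu_r(m)$ approximates the expected number of deficient bins, and $\mu_r$ increases strictly from $0$ to $\infty$. Define a scale $s_n$ and a centre $a_r=a_r(n)$ by

$$s_n\equiv n(\log n)^{-3}\min f,\qquad \mu_r(a_r)=\log s_n.$$

We shall see that $a_r\sim n(\log n)^{-1}\min f$.

### 2.2. The limit distribution

Let $Z_r$ be standard normal and $E_{rj}$ standard exponential variables, all independent, and put $\Gamma_{rj}\equiv E_{r1}+\dots+E_{rj}$.

**Theorem 2.1.** *Assume condition* (2.1). *Then, jointly for any finite set of pairs $(r,j)$,*

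$$(M_{rj}-a_r)/s_n\to2^{1/2}Z_r-1-\log\Gamma_{rj}$$

*in distribution. In particular $M_1,M_2,\dots$ are asymptotically independent, and*

$$P(M_r\le a_r+xs_n)\to E\exp\{-\exp(2^{1/2}Z-1-x)\}.$$

For the uniform density, $y=n/a_1$ solves $ny^{-1}e^{-y}=\log n-3\log\log n$, and expanding the solution gives (1.2). In the same way,

$$\frac n{M_2}=\log n-\log\log n+\frac{3\log\log n+1-\xi_n'}{\log n},$$

where $(\xi_n,\xi_n')$ converges to a pair of independent copies of $\xi$.

The theorem also shows that $M_r$ is isolated. It is preceded by a run of order $n/(\log n)^3$ values of $m$, every one of which has a deficient bin.

### 2.3. The source of the normal term

Let $\Delta_1,\dots,\Delta_{n+1}$ be the lengths of the intervals into which the sample cuts $[0,1]$, and put

$$\hat\mu(t)\equiv\sum_j(t\Delta_j-1)_+.$$

Then $\hat\mu(m)$ is the number of empty bins of width $1/m$, averaged over all positions of the origin. It is a multiple of the vacancy in a covering of the line by random intervals; see Holst [6] for limit theory of vacancy in the uniform case.

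Informally, when $m$ is near $a_1$ about $(\log n)^2$ spacings are longer than a bin. Each of them contains a whole bin for a proportion of order $1/\log n$ of the nearby values of $m$. The sum $\hat\mu$ of these proportions has mean about $\log n$ but variance only about $2$, and its fluctuation is shared by all nearby $m$. The next theorem makes this precise.

**Theorem 2.2.** *Assume condition* (2.1). *Then*

$$\big(\hat\mu(a_1)-\mu_1(a_1),\ \ \hat\mu(M_1)-\log M_1+2\log\log n+1\big)\to(2^{1/2}Z,\ G)$$

*in distribution, where $Z$ and $G$ are independent.*

The second coordinate is computed from the data alone, so it is an asymptotic pivot over the whole class (2.1).

Below $M_r$ lies a range in which members of $\mathscr A_r$ are numerous although any given $m$ is unlikely to be one. Their number does not obey a law of large numbers.

**Theorem 2.3.** *Assume condition* (2.1). *Let $a=a(n)$ satisfy $\mu_r(a)\sim\rho\log n$, where $0<\rho<1$. Then*

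$$\rho s_n^{-1}e^{\mu_r(a)}\,\#\{m\in\mathscr A_r:\ m>a\}\to\exp\{(2\rho)^{1/2}Z-\rho\}$$

*in distribution.*

### 2.4. The smoothness condition

**Theorem 2.4.** *Let $f(x)=\frac13+x^{1/2}$. Then for each real $x$,*

$$\limsup_{n\to\infty}P(M_1>a_1+xs_n)\le\tfrac23e^{-x}.$$

Since $E\exp(2^{1/2}Z-1)=1$, we have $P(\xi>x)\sim e^{-x}$ as $x\to\infty$. Therefore Theorem 2.1 would be false if $\gamma=\frac12$ were allowed in (2.1). For this density the long gaps are so near the origin that passing from $m$ to $m+1$ hardly moves the bin edges relative to them.

## 3. Multivariate densities: Kullback-Leibler loss and cross-validation

### 3.1. The largest number of bins

Now let $f$ be a density on $[0,1]^d$. Divide the cube into $m^d$ congruent cubes $\mathscr B_i$, and define $N_i$, $\mathscr A_r$ and $M_{rj}$ as before. We consider two models:

$$f\text{ is positive on }[0,1]^d\text{ and Hölder continuous with exponent }\gamma\in(\tfrac12,1]; \tag{3.1}$$

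$$\begin{aligned}&d\ge2\text{ and } f(x,z)=z^\beta f_1(x,z)\text{ for } x\in[0,1]^{d-1},\ z\in[0,1],\text{ where }\beta>0\text{ and}\\&f_1\text{ is positive on }[0,1]^d\text{ and Hölder continuous with exponent }\gamma\in(\tfrac12,1].\end{aligned} \tag{3.2}$$

The second is the tail parameter model of [5], with one vanishing tail and $d-1$ further coordinates. Under (3.1) put $k=\kappa=d$ and $g=f$. Under (3.2) put $k=d-1$, $\kappa=d+\beta$ and $g(x)=f_1(x,0)/(\beta+1)$. In either case define

$$\mu_r(t)\equiv t^k\int_{[0,1]^k}F_r\{ng(x)t^{-\kappa}\}\,dx,$$

$$\lambda\equiv\frac k\kappa\log n,\qquad t_n\equiv\Big(\frac{n\min g}\lambda\Big)^{1/\kappa},\qquad s_n\equiv\frac{t_n}{\lambda\log n},$$

and let $a_r$ solve $\mu_r(a_r)=\log s_n$. When $d=1$ these definitions agree with those of Sect. 2.

**Theorem 3.1.** *Assume condition* (3.1) *or* (3.2). *Then $a_r\sim t_n$, and jointly for any finite set of pairs $(r,j)$,*

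$$(M_{rj}-a_r)/s_n\to\begin{cases}2^{1/2}Z_r-1-\log\Gamma_{rj}&\text{if }k=1\\ -\log\Gamma_{rj}&\text{if }k\ge2\end{cases}$$

*in distribution.*

### 3.2. Loss and cross-validation

The histogram estimator is $\hat f\equiv m^dN_i/n$ on $\mathscr B_i$. Following [5], define

$$L(m)\equiv\int f\log(f/\hat f),\qquad CV(m)\equiv-n^{-1}\sum_iN_i\log(N_i-1)-d\log m.$$

Let $m^*$ minimize $L$, which is finite precisely on $\mathscr A_1$. Let $m^\dagger$ minimize $CV$ over $\mathscr A_2$, the domain used in [5].

**Theorem 3.2.** *Assume condition* (3.2), *that $\beta>2$, and that $f_1$ has two continuous derivatives on $[0,1]^d$. Then*

$$P(m^*=M_1\ \text{and}\ m^\dagger=M_2)\to1,$$

*and*

$$\frac{L(m^\dagger)}{\min_mL(m)}=1+\{2+o_p(1)\}\frac{\log\log n}{(d-1)\log n}. \tag{3.3}$$

Hence $(m^*-a_1)/s_n$ and $(m^\dagger-a_2)/s_n$ converge to independent copies of $\xi$ when $d=2$, and of $G$ when $d\ge3$.

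As in one dimension, both criteria are stopped by low counts before bias and variance can be balanced. The difference is that even the sparsest bins now have expected counts of order $\log n$, so that asking for two points in place of one costs little.

## 4. Proofs

Write $\ell=\log n$. The letters $C$ and $c$ denote positive constants, not depending on $n$, which may change at each appearance. A quantity is *negligible* if it is $O(n^{-c})$. The distance from $x$ to the nearest integer is $\|x\|$, and $(Y)_q\equiv Y(Y-1)\cdots(Y-q+1)$.

We start with a lemma on random coverings. For each $n$ let $\mathscr V$ be the disjoint union of finite sets $\mathscr V_1,\dots,\mathscr V_p$, where $p$ is fixed. Let $\{I_b(v),v\in\mathscr V\}$, for $b$ in a finite set, be independent random vectors of zeros and ones. Call $v$ *uncovered* if $I_b(v)=0$ for all $b$, and let $Y_j$ be the number of uncovered elements of $\mathscr V_j$. Let $Q_{jb}$ be the average of $I_b(v)$ over $\mathscr V_j$, and put

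$$\nu(v)\equiv\sum_bEI_b(v),\qquad\nu(v,v')\equiv\sum_bE\{I_b(v)I_b(v')\},$$

$$\Lambda_j\equiv\sum_{v\in\mathscr V_j}e^{-\nu(v)},\qquad T_j\equiv\sum_b(Q_{jb}-EQ_{jb}).$$

**Lemma 4.1.** *Suppose $\mathscr V$ carries a reflexive and symmetric relation, "close", under which each element is close to at most $K=K(n)\ge2$ elements. Assume that as $n\to\infty$, for all $j,j'$:*

(a) $\sum_b\max_v\{EI_b(v)\}^2\to0$;

(b) *the oscillation of $\nu(v)$ over $\mathscr V_j$ is bounded, and $K\{1+\max_v\nu(v)\}=o(\#\mathscr V_j)$;*

(c) *$\nu(v,v')\to\sigma_{jj'}<\infty$ uniformly over $v\in\mathscr V_j$, $v'\in\mathscr V_{j'}$ which are not close;*

(d) *$\{\nu(v)-\nu(v,v')\}/\log K\to\infty$ uniformly over distinct $v,v'$ which are close;*

(e) $\sum_bE(Q_{jb}^3)\to0$.

*Let $\zeta$ be normal with mean zero and covariance matrix $\sigma=(\sigma_{jj'})$, and put $W_j\equiv\exp(-\zeta_j-\frac12\sigma_{jj})$. If each $\Lambda_j\to\Lambda_j^0\in(0,\infty)$, then $(T,Y)\to(\zeta,Y^0)$ in distribution, where given $\zeta$ the $Y_j^0$ are independent Poisson variables with means $\Lambda_j^0W_j$. If each $\Lambda_j\to\infty$, then $Y_j/\Lambda_j\to W_j$ in distribution.*

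*Proof.* By (b), (c) and the bound $\nu(v,v')\le\nu(v)$, the average of $\nu(v,v')$ over $v'\in\mathscr V_{j'}$ tends to $\sigma_{jj'}$, uniformly in $v\in\mathscr V_j$. Hence $\sum_bE(Q_{jb}Q_{j'b})\to\sigma_{jj'}$, and $\sigma$ is a covariance matrix.

The moments of the limits do not determine their distributions, so we keep track of $T$. We shall prove that for $\mathbf t\in\mathbb R^p$ and integers $q_j\ge0$,

$$E\Big\{e^{i\mathbf t\cdot T}\prod_j(Y_j)_{q_j}\Big\}\Big/\prod_j\Lambda_j^{q_j}\to E\Big(e^{i\mathbf t\cdot\zeta}\prod_jW_j^{q_j}\Big). \tag{4.1}$$

Put $\mathbf q=(q_j)$ and $q=\sum q_j$. For $\mathbf v=(v_1,\dots,v_q)\in\prod\mathscr V_j^{q_j}$ let $A(\mathbf v)$ be the event that every $v_l$ is uncovered. The numerator in (4.1) is the sum of $E\{e^{i\mathbf t\cdot T};A(\mathbf v)\}$ over those $\mathbf v$ with distinct entries. Bonferroni's inequality, applied for each $b$, gives

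$$P\{A(\mathbf v)\}\le\exp\Big\{-\sum_l\nu(v_l)+\sum_{l<l'}\nu(v_l,v_{l'})\Big\}. \tag{4.2}$$

Suppose first that $\mathbf v$ has distinct entries, two of which are close. Split the entries into connected components under closeness. Choose one representative $w_1,\dots,w_h$ from each component, in such a way that $w_1$ is close to a further entry $w_0$. Applying (4.2) to $(w_0,\dots,w_h)$ and using (c) and (d), we obtain

$$P\{A(\mathbf v)\}\le o(K^{-q})\exp\Big\{-\sum_{l=1}^h\nu(w_l)\Big\}.$$

Given the representatives there are $O(K^q)$ possible $\mathbf v$. Since the $\Lambda_j$ are bounded away from zero, all such $\mathbf v$ together contribute $o(1)$ to (4.1).

Now give $\mathbf v$ the probability $\exp\{-\sum\nu(v_l)\}/\prod\Lambda_j^{q_j}$. By (b) this distribution has a bounded density with respect to the uniform one, and with probability tending to one no two entries are close. Put $U_b=\sum_jt_jQ_{jb}$ and $S_b=\sum_lI_b(v_l)$. Then

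$$e^{iU_b}1(S_b=0)=1+iU_b-\tfrac12U_b^2-S_b+\tbinom{S_b}2-iU_bS_b+O(R_b),$$

where $R_b\equiv|U_b|^3+U_b^2S_b+|U_b|\binom{S_b}2+\binom{S_b}3$. The uniform average of $R_b$ over $\mathbf v$ is at most $C(\sum_jQ_{jb})^3$. So by (e), $\sum_bER_b\to0$ outside a set of $\mathbf v$ whose probability tends to zero.

The expectation of the left-hand side differs from $1$ by at most $C\max_vEI_b(v)$. Multiplying over $b$ and using (a), we find that outside a set of $\mathbf v$ whose probability tends to zero,

$$e^{\sum\nu(v_l)}E\{e^{i\mathbf t\cdot T};A(\mathbf v)\}\to\exp\Big(-\tfrac12\mathbf t'\sigma\mathbf t-i\mathbf t'\sigma\mathbf q+\tfrac12\mathbf q'\sigma\mathbf q-\tfrac12\sum_jq_j\sigma_{jj}\Big).$$

This limit equals the right-hand side of (4.1). By (4.2) and (c), the left-hand side is uniformly bounded when no two entries are close. That proves (4.1).

By the continuity theorem for finite measures, (4.1) remains true when the exponentials are replaced by $\psi(T)$ and $\psi(\zeta)$, for any bounded continuous $\psi$. Take $\psi\ge0$ with compact support and $E\psi(\zeta)>0$, and reweight the two probability measures by $\psi(T)$ and $\psi(\zeta)$. After reweighting the $W_j$ are bounded, so the laws of $Y^0$ and $W$ are determined by their moments. The method of moments therefore applies for each such $\psi$, and both conclusions follow. □

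*Proof of Theorems 2.1, 2.3 and 3.1.* Theorem 2.1 is the case $d=1$ of Theorem 3.1, and we use the notation of Sect. 3. For Theorem 3.1 put $a=a_r$ and $\rho=1$, and allow finitely many values of $r$. For Theorem 2.3 there is a single $r$. In both cases $\mu_r(a)\sim\rho\log s_n\sim\rho\lambda/k$.

Put $\Lambda\equiv s_ne^{-\mu_r(a)}$, which equals $1$ when $a=a_r$. A *window* is the set of integers in $a+s_n\mathscr I$, where $\mathscr I$ is a fixed bounded interval of positive length. All estimates are uniform over windows. Steps (i) and (ii) are valid for every $\gamma\in(0,1]$.

*Step (i): the function $\mu_r$.* The function $h_r(y)\equiv-F_r'(y)/F_r(y)$ is the chance that a Poisson variable with mean $y$ equals $r-1$, given that it is less than $r$. Thus $0\le h_r\le1$ and $h_r(y)=1-O(y^{-1})$. Also $F_r(y)\le Ce^{-y/2}$, and $F_r(y)\asymp y^{r-1}e^{-y}$ for $y\ge1$.

Put $y_t(x)\equiv ng(x)t^{-\kappa}$, and let $w_t$ be the probability density on $[0,1]^k$ proportional to $F_r(y_t)$. Suppose $t\asymp t_n$. Then $y_t\asymp\ell$, and the minimum of $y_t$ is $\lambda(t_n/t)^\kappa$. Within distance $\ell^{-1/\gamma}$ of a minimizer, $y_t$ exceeds its minimum by $O(1)$. Therefore

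$$w_t\le C\ell^{k/\gamma},\qquad\log\mu_r(t)=\lambda\{1-(t_n/t)^\kappa\}+O(\log\ell), \tag{4.3}$$

and for each $\varepsilon>0$ the set $\{g>(1+\varepsilon)\min g\}$ has negligible $w_t$-mass. Since $\mu_r$ is increasing, $\mu_r(t)\asymp\ell$ implies $t\sim t_n$. For $t\sim t_n$,

$$t\mu_r'(t)/\mu_r(t)=k+\kappa\int y_t\,h_r(y_t)\,w_t\sim\kappa\lambda=k\ell. \tag{4.4}$$

It follows that, uniformly for bounded $x$,

$$\mu_r(a+xs_n)=\mu_r(a)+\rho x+o(1). \tag{4.5}$$

If $r<r'$ then $\mu_{r'}(a_r)\asymp\ell^{r'-r}\mu_r(a_r)=\ell^{r'-r}\mu_{r'}(a_{r'})$. Hence by (4.4),

$$\log(a_r/a_{r'})\sim(r'-r)(k\ell)^{-1}\log\ell. \tag{4.6}$$

*Step (ii): Poisson approximation.* Let $\Pi^-\subseteq\Pi\subseteq\Pi^+$ be Poisson processes with intensities $(n-n^{2/3})f$, $nf$ and $(n+n^{2/3})f$, formed from initial segments of $X_1,X_2,\dots$. With probability tending to one the sample lies between $\Pi^-$ and $\Pi^+$. Let $\mathscr A_r^-\subseteq\mathscr A_r^0\subseteq\mathscr A_r^+$ be the versions of $\mathscr A_r$ for the three processes.

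Under (3.1) call every bin *critical*. Under (3.2) call a bin critical if it touches the face $z=0$. The *base* of a critical bin is its projection on $[0,1]^k$. Let $m\ge t_n/2$. For each of the three processes, a critical bin whose base contains $x$ has mean count $y_m(x)+O(n^{-c})$. Because $h_r\le1$, it is deficient with probability

$$F_r\{y_m(x)\}\{1+O(n^{-c})\}=m^{-k}\mu_r(m)\,w_m(x)\{1+O(n^{-c})\}. \tag{4.7}$$

These probabilities add to $\mu_r(m)\{1+O(n^{-c})\}$.

Under (3.2) we must also consider bins in layer $j\ge1$, meaning those with $j\le mz\le j+1$. Let $m\sim t_n$. For a large fixed $j_0$, the bins with $j>j_0$ have means at least $cj^\beta\ell\ge4\ell$, and there are at most $n$ of them. There are $e^{\lambda+o(\lambda)}$ bins with $1\le j\le j_0$, and their means are at least $\{2^{\beta+1}-1-o(1)\}\lambda$. So the expected number of deficient bins which are not critical is negligible.

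Counts in different bins are independent. Hence for $m$ in a window,

$$P(m\in\mathscr A_r^-),\ \ P(m\in\mathscr A_r^0)\ \text{ and }\ P(m\in\mathscr A_r^+)\ \text{ all equal }\ e^{-\mu_r(m)+o(1)}. \tag{4.8}$$

By (4.5), the expected number of elements of $\mathscr A_r^+\setminus\mathscr A_r^-$ in a window is $o(\Lambda)$. Thus $\mathscr A_r$ and $\mathscr A_r^0$ differ there in $o_p(\Lambda)$ elements.

To control large $m$, note that $\mathscr A_r$ has no element greater than $n$, and that $P(m\in\mathscr A_r^+)\le\exp[-\mu_r(m)\{1-O(n^{-c})\}]$ for all $m\ge a$. The sum of this bound over those $m\le n$ with $\mu_r(m)>2\ell$ is $o(1)$. For $t\ge a$ with $\mu_r(t)\le2\ell$, (4.4) gives $\mu_r'(t)\ge\rho/(2s_n)$. Therefore

$$E\,\#\{m\in\mathscr A_r^+:\ a+xs_n<m\le n\}\le C\Lambda e^{-\rho x/2}+o(1),\qquad x\ge0, \tag{4.9}$$

with $C$ independent of $x$. From now on deficiency refers to $\Pi$.

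*Step (iii): blocks.* A *grid* is a triple $v=(m,r,\tau)$, where $m$ lies in a window for $r$ and $\tau\in[0,1)^k$. Its bins are the critical bins translated by $\tau/m$, those which protrude from the cube being discarded. Nonzero $\tau$ will be needed only for Theorem 2.2.

Let $\omega$ be the probability measure on the bins of $v$ which is proportional to their chances of being deficient. By (4.3) and (4.7), each bin has $\omega$-mass at most $C\ell^{k/\gamma}m^{-k}$.

Divide $[0,1]^k$ into $J^k$ congruent cubes, called blocks, where $J$ is the integer part of $t_n^{1/2}$. Let $I_b(v)=1$ if some bin of $v$ with base inside block $b$ is deficient, and $I_b(v)=0$ otherwise. These vectors are independent for different $b$. Only $O(Jm^{k-1})$ bases come within $3/m$ of the boundary of a block. Their total $\omega$-mass is negligible, and we ignore them in integrals with respect to $\omega$.

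The expected number of deficient bins of $v$ in any one block is at most $\ell^CJ^{-k}$, which gives condition (a). Call two deficient bins a *split pair* if they lie in the same block and do not overlap. By independence, for any three grids,

$$\text{the expected number of split pairs among their bins is at most }\ \ell^CJ^{-k}, \tag{4.10}$$

which is negligible. In particular $\nu(v)=\mu_r(m)+o(1)$.

Let $\mathscr V_1,\dots,\mathscr V_p$ be disjoint sets, each consisting of the grids $(m,r,0)$ with one value of $r$ and with $m$ in one window $a+s_n\mathscr I_j$. Call $v=(m,r,\tau)$ and $v'=(m',r',\tau')$ close if $r=r'$ and $|m-m'|<\ell^3$, and take $K=2\ell^3+1$. Then (b) holds by (4.5), and

$$\Lambda_j\sim\Lambda\int_{\mathscr I_j}e^{-\rho x}\,dx. \tag{4.11}$$

If $m\in\mathscr A_r^0$ then $(m,r,0)$ is uncovered, and both events have probability $e^{-\mu_r(m)+o(1)}$. So $Y_j$ differs by $o_p(\Lambda)$ from the number of elements of $\mathscr A_r$ in the $j$'th window. It remains to verify (c), (d) and (e).

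*Step (iv): two grids.* Fix $v$ and $v'$, and put $\theta\equiv m'/m-1$. If $r=r'$ then $\theta=O(\ell^{-2})$. If $r\ne r'$ then $|\theta|\asymp\ell^{-1}\log\ell$, by (4.6).

For a bin $\mathscr B$ of $v$, let $D$ be the event that $\mathscr B$ is deficient. Let $\pi=\pi(\mathscr B)$ be the conditional probability, given $D$, that some bin of $v'$ overlapping $\mathscr B$ is deficient. In block $b$, consider the number of deficient bins of $v$ which overlap a deficient bin of $v'$ in that block. It differs from $I_b(v)I_b(v')$ by at most the number of split pairs in the block. Hence by (4.10),

$$\nu(v,v')=\mu_r(m)\int\pi\,d\omega+o(1). \tag{4.12}$$

Let $x=(i+\tau)/m$ be the lower corner of the base of $\mathscr B$, and define the *offset* of $\mathscr B$ by

$$u\equiv\max_{j\le k}\|m'x_j-\tau_j'\|=\max_{j\le k}\|i_j\theta+(1+\theta)\tau_j-\tau_j'\|.$$

Let $\mathscr B'$ be one of the at most $3^k$ bins of $v'$ which overlap $\mathscr B$. Let $D'$ be the event that it is deficient, and $\eta$ the mean number of points in $\mathscr B'\setminus\mathscr B$. Let $u'/m'$ be the distance, in the maximum norm, between the lower corners of the two bases. Then $u'=u$ for the nearest such bin, and $u'\ge\frac12$ for the others.

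A proportion at least $u'-|\theta|$ of the base of $\mathscr B'$ lies outside that of $\mathscr B$, so $\eta\ge c\ell(u'-|\theta|)$. Since $P(D'|D)\le F_{r'}(\eta)\le Ce^{-\eta/2}$, we have

$$\pi\le C\exp\{-c\ell(u-|\theta|)\}, \tag{4.13}$$

and $\pi$ differs negligibly from $P(D'|D)$ for the nearest bin.

Suppose that $r=r'$ and that $\mathscr B'$ is the nearest bin. Let $H$ be the event that $\mathscr B$ contains exactly $r-1$ points, all of them in $\mathscr B'$. By the property of $h_r$ in Step (i), $P(H|D)\ge1-C(u+\ell^{-1})$. On $D$, emptiness of $\mathscr B'\setminus\mathscr B$ is sufficient for $D'$, and on $H$ it is also necessary. Thus

$$e^{-\eta}\le P(D'|D)\le1-P(H|D)(1-e^{-\eta}). \tag{4.14}$$

*Step (v): condition* (c). Suppose $v$ and $v'$ are not close, so that $m|\theta|\ge\ell^3$. Split the range of each index $i_j$ into runs of consecutive integers, with lengths between $m\ell^{-2}$ and $3m\ell^{-2}$. On a product of runs, $P(D)$ varies by a factor $\exp\{O(\ell^{1-2\gamma})\}$, which tends to $1$.

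Along a run of length $R$ the points $i_j\theta$ make $R|\theta|+O(1)$ turns of the circle, and $R|\theta|\ge\ell$. In each full turn, $2\varepsilon/|\theta|+O(1)$ of them fall in a given arc of length $2\varepsilon$. Consequently, uniformly in $0\le\varepsilon\le\frac12$,

$$\omega(u\le\varepsilon)=\{1+o(1)\}\{2\varepsilon+O(|\theta|)\}^k. \tag{4.15}$$

Let $r=r'$. Integrating (4.15) by parts gives, for $y\asymp\ell$,

$$\int e^{-yu}\,d\omega\sim k!\,(2/y)^k. \tag{4.16}$$

If $k\ge2$, then (4.12), (4.13) and (4.16) show that $\nu(v,v')=O(\ell^{1-k})+o(1)\to0$.

If $k=1$, then $\eta=y_m(x)u+O(\ell^{-1})$ for the nearest bin. By (4.13) and (4.14),

$$|\pi-e^{-y_m(x)u}|\le C\min(u+\ell^{-1},e^{-c\ell u})\le C\ell^{-1/2}e^{-c\ell u/4},$$

and the $\omega$-integral of the last expression is $O(\ell^{-3/2})$. By Step (i), $y_m\ge\{1-o(1)\}\lambda$ everywhere, and for each $\varepsilon>0$ we have $y_m\le(1+\varepsilon)\lambda$ outside a set of negligible $\omega$-mass. So (4.16) gives $\int\pi\,d\omega\sim2/\lambda$. Since $\mu_r(m)\sim\rho\lambda$,

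$$\nu(v,v')\to2\rho. \tag{4.17}$$

Now let $r<r'$, which suffices by symmetry. For every overlapping bin $\mathscr B'$, the quantity $\eta$ is at least the mean count of $\mathscr B'$ minus that of $\mathscr B$. By (4.6) this difference is at least $\{1-o(1)\}\kappa\lambda|\theta|\ge\{1-o(1)\}\log\ell$. Hence $\pi\le C\ell^{-1/3}$ always. By (4.13), $\pi\le C\ell^{-2}$ when $u>C_1\ell^{-1}\log\ell$, if $C_1$ is large. Using (4.12) and (4.15) we get

$$\nu(v,v')\le C\ell\,\{\ell^{-1/3}(\ell^{-1}\log\ell)^k+\ell^{-2}\}+o(1)\to0.$$

Thus (c) holds, with $\sigma_{jj'}=2\rho$ if $k=1$ and the two sets have the same $r$, and $\sigma_{jj'}=0$ otherwise.

*Step (vi): condition* (d). Let $r=r'$, $\tau=\tau'=0$ and $1\le\delta\equiv|m'-m|<\ell^3$. The number of $i\in\{0,\dots,m-1\}$ with $\|i\delta/m\|\le\varepsilon$ is at most

$$(\delta+1)(2\varepsilon m\delta^{-1}+1)\le4\varepsilon m+2\ell^3.$$

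Take $\varepsilon=c_1\ell^{-1/\gamma}$. Since no bin has mass above $C\ell^{k/\gamma}m^{-k}$, we have $\omega(u\le\varepsilon)\le\frac12$ if $c_1$ is small.

Choose $c_2>0$ such that $P(H|D)\ge\frac12$ whenever $u\le c_2$ and $n$ is large. If $\varepsilon<u\le c_2$ then $\eta\ge c\ell^{1-1/\gamma}$, and (4.14) gives $1-\pi\ge c\ell^{1-1/\gamma}$. If $u>c_2$ the same bound follows from (4.13). Therefore by (4.12),

$$\nu(v)-\nu(v,v')=\mu_r(m)\int(1-\pi)\,d\omega+o(1)\ge c\ell^{2-1/\gamma}.$$

Since $\gamma>\frac12$ and $\log K=O(\log\ell)$, this proves (d).

*Step (vii): condition* (e). If $k\ge2$ then $\sum_bE(Q_{jb}^3)\le\sum_bE(Q_{jb}^2)\to0$, by (b) and (c).

Let $k=1$ and $v,v',v''\in\mathscr V_j$. If $I_b(v)I_b(v')I_b(v'')=1$, then either block $b$ contains a split pair, or some deficient bin of $v$ in it overlaps deficient bins of both $v'$ and $v''$. Given that a bin with left endpoint $x$ is deficient, (4.13) bounds the chance of the double overlap by $C\phi(m'x)\phi(m''x)$, where $\phi(s)\equiv\exp(-\frac12c\ell\|s\|)$. Let $\Phi(x)$ be the average of $\phi(m'x)$ over the window, which consists of $R\asymp s_n$ consecutive integers $m'$. By (4.10),

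$$\sum_bE(Q_{jb}^3)\le C\ell\max_{v\in\mathscr V_j}\int\Phi^2\,d\omega+o(1). \tag{4.18}$$

By Dirichlet's approximation theorem there is a fraction $e/q$ in lowest terms with $q\le R$ and $|x-e/q|\le(qR)^{-1}$. For any $q$ consecutive values of $m'$, the points $m'x$ lie within $1/q$ of distinct points of a translate of $q^{-1}\mathbb Z$, modulo one. The sum of $\phi$ over these points is at most $C(1+q/\ell)$. Hence $\Phi(x)\le C(q^{-1}+\ell^{-1})$.

So $\Phi(x)\le C/\ell$ unless $x$ is within $1/R$ of a fraction with denominator at most $\ell$. The number of exceptional endpoints $x=i/m$ is $O\{\ell^2(1+m/R)\}=O(\ell^4)$, and their $\omega$-mass is negligible. The right-hand side of (4.18) therefore tends to zero.

*Step (viii): conclusion.* Take $a=a_r$. Put $W_r=\exp(2^{1/2}Z_r-1)$ if $k=1$, and $W_r=1$ if $k\ge2$. Given the $W_r$, let $\mathscr P_r$ be independent Poisson processes on the line with intensities $W_re^{-x}$.

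By Lemma 4.1 and (4.11), the numbers of points of the sets $(\mathscr A_r-a_r)/s_n$ in bounded intervals converge jointly to those of the $\mathscr P_r$. By (4.9) the same is true for intervals $(x,\infty)$. Now $M_{rj}>a_r+xs_n$ precisely when $(x,\infty)$ contains at least $j$ points, and the $j$'th largest point of $\mathscr P_r$ may be written as $\log W_r-\log\Gamma_{rj}$. This proves Theorems 2.1 and 3.1.

In Theorem 2.3 we have $\Lambda\to\infty$. Apply the second part of Lemma 4.1 with $\mathscr I_1=(0,x]$. The number of elements of $\mathscr A_r$ in this window, divided by $\Lambda$, converges in distribution to $\rho^{-1}(1-e^{-\rho x})\exp\{(2\rho)^{1/2}Z-\rho\}$. Let $x\to\infty$ and use (4.9). □

*Proof of Theorem 2.2.* Take $r=1$ and $a=a_1$. Let $Q_b$ be the average of $I_b(m,1,\tau)$ over $m$ in a window, with $\tau$ either equal to zero or averaged over $[0,1)$. Let $Q_b'$ be another such average. By (4.17), which holds for all $\tau$ and $\tau'$, and because close pairs contribute negligibly,

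$$\operatorname{var}\Big\{\sum_b(Q_b-Q_b')\Big\}\le\sum_bE(Q_b-Q_b')^2\to2-4+2=0.$$

Thus every sum $\sum_b(Q_b-EQ_b)$ differs by $o_p(1)$ from a fixed one of them, $T$ say. Put $\xi_n=(M_1-a_1)/s_n$. Lemma 4.1 and Step (viii) give

$$(T,\xi_n)\to(\zeta,\ G-\zeta-1) \tag{4.19}$$

in distribution, where $\zeta$ is $N(0,2)$ and is independent of $G$.

The set of $x$ for which $[x,x+m^{-1}]$ lies in $[0,1]$ and contains no observation has measure $\sum_j(\Delta_j-m^{-1})_+$. So $\hat\mu(m)$ is the average over $\tau$ of the number of bins of $(m,1,\tau)$ left empty by the sample. With probability tending to one, all these numbers lie between the corresponding numbers for $\Pi^+$ and $\Pi^-$. The number for $\Pi$ also lies between them, and is at least $\sum_bI_b(m,1,\tau)$. The last four variables all have mean $\mu_1(m)+o(1)$. Consequently the average of $\hat\mu(m)-\mu_1(m)$ over any window equals $T+o_p(1)$.

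Since $\hat\mu$ is nondecreasing, $\hat\mu(a_1+xs_n)$ lies between its averages over the windows given by $(x-\varepsilon,x]$ and $(x,x+\varepsilon]$. Letting $\varepsilon\to0$ and using (4.5), we obtain

$$\hat\mu(a_1+xs_n)=\log s_n+x+T+o_p(1).$$

By monotonicity this holds uniformly for bounded $x$. Take $x=0$ and $x=\xi_n$, note that $\log s_n=\log M_1-2\log\ell+o_p(1)$, and apply (4.19). □

*Proof of Theorem 2.4.* Steps (i) and (ii) apply with $\gamma=\frac12$. Let $m$ lie in a window, and let $\mathscr B_i'$, $1\le i\le m+1$, be the bins of width $1/(m+1)$. If $m\in\mathscr A_1^0$ and $m+1\notin\mathscr A_1^0$, then for some $i$ three independent events occur:

- $\mathscr B_i'$ is empty;
- the interval $\mathscr B_i\setminus\mathscr B_i'$, of length $i/\{m(m+1)\}$, is not empty;
- every $\mathscr B_j$ with $j\ne i-1,i$ is nonempty.

When $i=m+1$ the second event is omitted, and the first has negligible probability. For each $i$ the third has probability $e^{-\mu_1(m)+o(1)}$. Hence by (4.7),

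$$P(m\in\mathscr A_1^0,\ m+1\notin\mathscr A_1^0)\le e^{-\mu_1(m)+o(1)}\Big\{\mu_1(m)\int_0^1s\,y_m(s)\,w_m(s)\,ds+o(1)\Big\}.$$

Here $y_m(s)=y_0(1+3s^{1/2})$ with $y_0\sim\ell\sim\mu_1(m)$, and $w_m(s)$ is proportional to $\exp(-3y_0s^{1/2})$. The integral is asymptotic to $6y_0(3y_0)^{-2}$, so the expression in braces tends to $\frac23$.

With probability tending to one, $\mathscr A_1$ and $\mathscr A_1^0$ coincide on any given window. Summing over $m$ and using (4.5), we deduce that for $x<x'$,

$$\limsup_{n\to\infty}P(a_1+xs_n<M_1\le a_1+x's_n)\le\tfrac23e^{-x}.$$

Let $x'\to\infty$ and use (4.9). □

*Proof of Theorem 3.2.* Put $p_i\equiv\int_{\mathscr B_i}f$, let $\bar f\equiv m^dp_i$ on $\mathscr B_i$, and let $B(m)\equiv\int f\log(f/\bar f)$ be the bias component of loss, as in [5]. Note that $f\le C\bar f$ uniformly in $m$.

*Step (i): bias.* Consider a bin $\mathscr B$ in layer $j\ge1$, with centre $x_0$. On $\mathscr B$ we have $f\asymp f(x_0)$, and the derivatives of $f$ of order $l=1,2$ are $O\{f(x_0)(m/j)^l\}$. Hence for $x\in\mathscr B$,

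$$\delta\equiv f/\bar f-1=\nabla f(x_0)\cdot(x-x_0)/f(x_0)+O(j^{-2})=O(j^{-1}).$$

Since $\int_{\mathscr B}\delta=0$ and $(1+\delta)\log(1+\delta)=\delta+\frac12\delta^2+O(|\delta|^3)$,

$$\int_{\mathscr B}f\log(f/\bar f)=(24m^2)^{-1}\int_{\mathscr B}|\nabla f|^2f^{-1}+O\{m^{-d}(j/m)^\beta j^{-3}\}.$$

Because $\beta>2$, the remainders add to $O(m^{-3})$. The layer $j=0$ contributes $O(m^{-1-\beta})$ to each of the two main terms. Therefore

$$B(m)=B_0m^{-2}+O(m^{-3}),\qquad B_0\equiv\tfrac1{24}\int|\nabla f|^2f^{-1}\in(0,\infty). \tag{4.20}$$

Also $B(m)>0$ for every $m$, since $f$ is not a step function. So $B(m)\ge cm^{-2}$ for all $m$.

*Step (ii): random terms.* By Theorem 3.1 we may assume that $M_1\le2t_n$. For large $n$ there are at most $n$ bins in total with $m\le2t_n$, and each has $np_i\ge1$. By Bernstein's inequality, with probability tending to one all of them satisfy $(N_i-np_i)^2\le C\ell(np_i+\ell)$. This implies $np_i\le2N_i+C\ell$, and so

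$$(N_i-np_i)^2\le C\ell^2\min(N_i,np_i)\qquad\text{whenever }N_i\ge1.$$

Kullback-Leibler divergence is nonnegative and is at most chi-squared divergence. Hence for every $m\in\mathscr A_1$, both

$$\sum_ip_i\log(np_i/N_i)\qquad\text{and}\qquad n^{-1}\sum_iN_i\log\{N_i/(np_i)\}$$

lie between $0$ and $C\ell^2t_n^d/n$. This bound is $O(t_n^{-2}n^{-c})$, because $\kappa>d+2$. The first sum equals $L(m)-B(m)$.

For $m\in\mathscr A_2$ we have the identity

$$\begin{aligned}CV(m)+\log n+n^{-1}\sum_j\log f(X_j)={}&n^{-1}\sum_j\log(f/\bar f)(X_j)-n^{-1}\sum_iN_i\log\frac{N_i}{np_i}\\&+n^{-1}\sum_iN_i\log\frac{N_i}{N_i-1}.\end{aligned}$$

The last term lies between $0$ and $2m^d/n$. The first term on the right is an average of independent variables with mean $B(m)$. Each moment of these variables is bounded uniformly in $m$, since $f/\bar f\le C$ and $s|\log s|^q$ is bounded on $(0,C]$. By the Marcinkiewicz-Zygmund and Markov inequalities, for any $\varepsilon>0$ the average is within $n^{\varepsilon-1/2}$ of $B(m)$ for all $m\le2t_n$, with probability tending to one. For small $\varepsilon$ this error is also $O(t_n^{-2}n^{-c})$, because $\kappa>4$.

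Thus, with probability tending to one and apart from terms in $CV$ that do not depend on $m$,

$$L=B+O(t_n^{-2}n^{-c})\ \text{ on }\mathscr A_1,\qquad CV=B+O(t_n^{-2}n^{-c})\ \text{ on }\mathscr A_2. \tag{4.21}$$

*Step (iii): the minimizers.* Let $r=1$ or $2$. By Theorem 3.1, $M_r/t_n\to1$ in probability, and with probability tending to one

$$M_r-M_{r2}\ge s_n/\ell\ge ct_n\ell^{-3}.$$

Then $B(m)-B(M_r)\ge ct_n^{-2}\ell^{-3}$ for every $m\le M_{r2}$. This follows from (4.20) if $m\ge t_n^{1/2}$, and from $B(m)\ge cm^{-2}$ otherwise. The difference dominates the errors in (4.21), and so $m^*=M_1$ and $m^\dagger=M_2$ with probability tending to one.

Finally, $M_2\in\mathscr A_1$, so (4.20) and (4.21) give $L(m^\dagger)/L(m^*)=(M_1/M_2)^2+O_p(n^{-c})$. By Theorem 3.1 and (4.6),

$$\log(M_1/M_2)=\log(a_1/a_2)+O_p(\ell^{-2})=\{1+o_p(1)\}\frac{\log\ell}{(d-1)\ell}.$$

This proves (3.3). □
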